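\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{remarks}[teo]{Remarks}
\newtheorem{example}[teo]{Example}

\title{Optimal stopping thresholds for L\'evy-driven Ornstein--Uhlenbeck
processes\\ with given mean and variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the optimal stopping problem with reward $(x-K)^+$ and discount
$\alpha$ for an Ornstein--Uhlenbeck process with mean reversion rate $\gamma$,
driven by a L\'evy process of which only the mean and the finite variance are
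prescribed. We ask which noise makes the optimal threshold largest. If
$\alpha\geq\gamma$, it is Brownian motion for every strike $K$: jumps of either
sign strictly lower the threshold. If $\alpha<\gamma$, Brownian motion remains
extremal for low strikes, but for high strikes the only extremal noise is a
Poisson process with drift, and the largest threshold solves a quadratic
equation. The two regimes are explicit. They leave out a bounded interval of
strikes, where we do not determine the maximum. For noises with only positive
jumps we also give an equation for the threshold in terms of the stationary law
alone.
\end{abstract}

\section{Introduction}

In an optimal stopping problem (OSP) one watches a random price and decides when
to cash it. In this paper the price is a L\'evy-driven Ornstein--Uhlenbeck
process,
\begin{equation}\label{eq:sde}
dX_t=-\gamma X_{t-}\,dt+dL_t,\qquad X_0=x,
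\end{equation}
with $\gamma>0$, of the kind used for electricity by \citet{bkm}. Given a
discount $\alpha>0$ and a strike $K\in\R$, the problem is to attain
\begin{equation}\label{eq:osp}
V(x)=\sup_\tau \E_x\,e^{-\alpha\tau}(X_\tau-K)^+ .
\end{equation}
The optimal rule is to stop when $X$ first reaches or exceeds a threshold $x^*$.

The Brownian problem goes back to \citet{taylor}. Without mean reversion, the
threshold is given by the supremum of the process; see \citet{dlt},
\citet{mordecki}, and the Markovian extension of \citet{cst}. With mean
reversion and only negative jumps the threshold is not overshot, and the methods
of \citet{cpt} apply. For positive jumps, \citet{cm} proved a verification
theorem based on the Green kernel. By numerical Fourier inversion they solved two
instances of \eqref{eq:osp}, both with $\alpha=\gamma=1$ and $K=0$. The
threshold is $0.5939$ for Brownian noise, and $1.1442$ after exponential jumps
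are added.

That the threshold goes up agrees with the known comparison results, according to
which added jump risk raises the value of a convex reward
\citep{pham,et,amr}. But adding jumps also changes the mean and the variance of
the price, and these are the quantities that one fits first. We therefore ask:
\emph{among all models \eqref{eq:sde} with the same mean and covariance, which
one makes it optimal to wait for the highest price?} Numerical comparisons of
exercise boundaries with and without jumps appear in \citet{amin} and
\citet{cgps}, and they show effects in both directions. We know of no earlier
extremal result for \eqref{eq:sde}--\eqref{eq:osp}.

The answer changes exactly at the value $\alpha=\gamma$ of those two examples.
For $\alpha\geq\gamma$, every noise with jumps has a strictly lower threshold
than the Brownian one, whatever the strike. For $\alpha<\gamma$, this remains
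true for low strikes and fails for high ones, where we find the exact maximum and
the Poisson noise that attains it. The jumps may have both signs, although no
general formula for the threshold is known in that case. The value functions are
not ordered like the thresholds (Remarks \ref{rem}), so a comparison of value
functions cannot give the result.

The proof has three steps. First, we write $x^*-K$ as the mean of the supremum
$R$ of an exponentially weighted integral of the noise. Second, we derive a
balance equation for the law of $R$, in which the noise enters only as an
independent random shift, equal to zero in the Brownian case. Third, we choose a
test function for each regime. Bounding a mean supremum through a balance
equation is the idea of \citet{kingman} for queues. The shift is of the
zero-bias type of \citet{gr}, and Lemma \ref{lem:shift} is a ``new worse than
used'' property, familiar for geometric sums \citep{brown}.

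For positive jumps the same computation gives an equation for $x^*$ that involves
fractional moments of the stationary law and no Green kernel. Fractional
integrals of a stationary law were used by \citet{lp} in an exit problem for the
Ornstein--Uhlenbeck risk process.

Section \ref{sec:main} fixes the notation and states the results, and Section
\ref{sec:proofs} proves them. Section \ref{sec:app} applies them to the example
of \citet{cm} and to a strike equal to the mean.

\section{Preliminaries and main results}\label{sec:main}

Fix $\alpha,\gamma,s>0$ and $\mu,K\in\R$, and put
\[
a=\alpha/\gamma,\qquad k=(K-\mu)/s .
\]
Let $\cL$ be the class of L\'evy processes $L$ with $\E L_1=\gamma\mu$ and
$\operatorname{Var}L_1=2\gamma s^2$. For each of them, the stationary version of
$X$ has mean $\mu$ and covariance $s^2e^{-\gamma|t|}$. We write $\sigma^2$ for
the Gaussian coefficient of $L$ and $\Pi$ for its L\'evy measure. For $j>0$, let
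$L^{(j)}\in\cL$ be the process $jN_t$ plus a linear drift, where $N$ is a
Poisson process of intensity $2\gamma s^2/j^2$.

Stopping times refer to the usual augmentation of the filtration of $L$. They may
be infinite, in which case the reward is zero. The \emph{threshold} is
\[
x^*(L)=\inf\{x\colon V(x)=x-K\}.
\]
By Lemma \ref{lem:threshold} it is finite, and
$\inf\{t\geq0\colon X_t\geq x^*(L)\}$ is optimal. We use the following fact from
the general theory \citep[Chapter 3]{shiryaev}.

\begin{itemize}
\item[(F)] Let $X$ be a standard Markov process and $g$ a continuous reward.
Suppose that $\E_x\sup_te^{-\alpha t}|g(X_t)|<\infty$ and
$e^{-\alpha t}g(X_t)\to0$ $\P_x$-a.s., for all $x$. Then the first entrance time
to the set where the value equals $g$ is optimal.
\end{itemize}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function,
and define
\[
M_\nu(x)=\int_0^\infty u^{\nu}\phi(x-u)\,du\quad(\nu>-1),\qquad m=M_{a-1}.
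\]
When $\Pi=0$, the threshold is $x_G=\mu+s\,b_G$, where $b_G$ is the unique
solution of
\begin{equation}\label{eq:bG}
b-k=m(b)/M_a(b).
\end{equation}
This classical formula is recovered in \eqref{eq:gauss} below. From $m'=M_a-xm$
and $M_a'=am$ we get
\begin{equation}\label{eq:ode}
m''+xm'=(a-1)m,\qquad\text{that is,}\qquad
\bigl(e^{x^2/2}m'\bigr)'=(a-1)e^{x^2/2}m .
\end{equation}
Clearly $m'>0$ on $(-\infty,0]$. If $a\geq1$, then \eqref{eq:ode} gives $m'>0$
everywhere, and we set $b_a=\infty$. If $a<1$, it shows that $m'$ changes sign
exactly once, at a point $b_a>0$, the mode of $m$. In both cases, by
\eqref{eq:bG},
\[
b_G\leq b_a\quad\Longleftrightarrow\quad m'(b_G)\geq0
\quad\Longleftrightarrow\quad (x_G-\mu)(x_G-K)\leq s^2 .
\]
For $a<1$ this condition also reads $k\leq b_a-1/b_a$.

\subsection{Main results}

The first result says when Brownian noise is extremal.

\begin{teo}\label{teo:brownian}
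\begin{itemize}
\item[\rm(i)] Suppose that $b_G\leq b_a$, which holds for every $K$ when
$\alpha\geq\gamma$. Then $x^*(L)<x_G$ for every $L\in\cL$ with $\Pi\neq0$.
\item[\rm(ii)] Suppose that $\alpha<\gamma$, $b_G>b_a$ and
$b_G(b_G-b_a)^3\geq6$. Then $x^*(L^{(j)})>x_G$ for all small enough $j>0$.
\end{itemize}
\end{teo}

Part (ii) applies whenever $b_G\geq b_a+\min\{6^{1/4},(6/b_a)^{1/3}\}$. As
$a\uparrow1$ we have $m'(x)\to\phi(x)>0$ for each $x$, so $b_a\to\infty$ and the
gap between (i) and (ii) tends to zero.

\begin{cor}\label{cor}
The inequality $x^*(L)\leq x_G$ holds for all $L\in\cL$ and all $K\in\R$ if and
only if $\alpha\geq\gamma$.
\end{cor}

The second result gives the maximum for high strikes.

\begin{teo}\label{teo:poisson}
Suppose that $\alpha<\gamma$, and define
\[
x_P=K-d+\sqrt{d^2+\frac{s^2}{2a}},\qquad\text{where}\quad
d=\frac{K-\mu}{2(1+a)} .
\]
Assume that
\begin{equation}\label{eq:high}
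x_P-\mu\geq s\sqrt{\frac{6}{1-a}},
\end{equation}
which holds in particular when $k\geq\sqrt{6/(1-a)}$. Then $x^*(L)\leq x_P$ for
every $L\in\cL$. Equality holds if and only if $L$ has the law of $L^{(j)}$ with
$j=s^2/\bigl(a(x_P-K)\bigr)$.
\end{teo}

The last result concerns positive jumps. Its second part says that, for
$\alpha\geq\gamma$, moving variance to larger jumps lowers the threshold.

\begin{teo}\label{teo:positive}
Let $\tilde L\in\cL$ have no negative jumps, and let $\tilde\Pi$ be its L\'evy
measure.
\begin{itemize}
\item[\rm(i)] Let $Z=\int_0^\infty e^{-\gamma u}d\tilde L_u$, which has the
stationary law, and let $\ell\geq-\infty$ be the left end of its support. Put
$x_0=(\alpha K+\gamma\mu)/(\alpha+\gamma)$. If $x_0\leq\ell$, then
$x^*(\tilde L)=x_0$. Otherwise $x^*(\tilde L)$ is the only root in
$(\ell,\infty)$ of
\begin{equation}\label{eq:root}
\E\Bigl[(x-Z)_+^{\alpha/\gamma}\,\bigl(\alpha(x-K)+\gamma(Z-\mu)\bigr)\Bigr]=0 .
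\end{equation}
\item[\rm(ii)] Suppose that $\alpha\geq\gamma$, and that $L\in\cL$ satisfies
\[
\int_{(y,\infty)}z^2\,\tilde\Pi(dz)\leq\int_{(y,\infty)}z^2\,\Pi(dz)
\qquad\text{for all }y\geq0 .
\]
Then $x^*(L)\leq x^*(\tilde L)$.
\end{itemize}
\end{teo}

\section{Proofs}\label{sec:proofs}

The corollary is immediate from the first theorem.

\begin{proof}[Proof of Corollary \ref{cor}]
If $\alpha\geq\gamma$, use Theorem \ref{teo:brownian}(i). If $\alpha<\gamma$,
then $b_a<\infty$ and $b_G>k$, so Theorem \ref{teo:brownian}(ii) applies for all
large $K$.
\end{proof}

We replace $X_t$ by $(X_{t/\gamma}-\mu)/s$, and so assume in the rest of this
section that
\[
\gamma=s=1,\qquad\mu=0,\qquad\alpha=a,\qquad K=k .
\]
Put $p=1+a$. Now $L$ is centred and $\sigma^2+\int y^2\,\Pi(dy)=2$. Let $J$ have
the law $\frac12\bigl(\sigma^2\delta_0(dy)+y^2\Pi(dy)\bigr)$, let $U$ have
density $2(1-u)$ on $[0,1]$, and put $Y=JU$. The variables $J$ and $U$ are
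independent of each other and of everything else. Taylor's formula reads
\begin{equation}\label{eq:taylor}
\varphi(r+y)-\varphi(r)-y\varphi'(r)=\tfrac12y^2\,\E\varphi''(r+yU).
\end{equation}
Hence the generator of $L$ maps a $C^2$ function $\varphi$ with bounded second
derivative to $r\mapsto\E\varphi''(r+Y)$.

Let $T$ be an independent exponential time of parameter $p$. For $b\in\R$ define
\[
I_t=\int_0^te^u\,dL_u,\qquad \xi_t=I_t-b(e^t-1),\qquad
R=\sup_{t\leq T}\xi_t,\qquad \pi_L(b)=\E R .
\]
Doob's inequality gives $\E\sup_{u\leq t}|I_u|\leq2e^t$, and $\E(e^T-1)=1/a$.
Thus $\pi_L$ is finite, and
\begin{equation}\label{eq:lip}
\pi_L(b)\geq\E\xi_T=-\frac ba,\qquad
0\leq\pi_L(b)-\pi_L(b')\leq\frac{b'-b}{a}\quad(b<b').
\end{equation}
In particular, $b\mapsto b-\pi_L(b)$ is continuous and strictly increasing.

Let $\rho$ be a stopping time. On $\{\rho<T\}$, the strong Markov property and
the lack of memory of $T$ give
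\begin{equation}\label{eq:renewal}
R=\max\Bigl\{\sup_{t\leq\rho}\xi_t,\ \xi_\rho+e^\rho R'\Bigr\},
\end{equation}
where, given $\{\rho<T\}$ and the path up to time $\rho$, the variable $R'$ has
the law of $R$.

\begin{lem}\label{lem:threshold}
The threshold $x^*(L)$ is the unique solution of $b-\pi_L(b)=k$, and the first
entrance time to $[x^*(L),\infty)$ is optimal.
\end{lem}

\begin{proof}
Put $G^x_t=e^{-at}(X_t-k)=e^{-pt}(x+I_t)-ke^{-at}$ and $G^x_\infty=0$. The series
$\sum_ne^{-pn}\sup_{t\leq n+1}|I_t|$ has finite mean. So $\sup_t|G^x_t|$ is
integrable and $G^x_t\to0$ a.s. Replacing $\tau$ by $\infty$ on $\{X_\tau<k\}$
shows that $V(x)=\sup_\tau\E G^x_\tau$. By (F), the entrance time to
$\mathcal S=\{x\colon V(x)=x-k\}$ is optimal.

The function $x\mapsto\E G^x_\tau$ is affine, with slope
$\E e^{-p\tau}\in[0,1]$. Hence $V$ is convex and $V(x)-x$ is non-increasing.
Also $V\geq0$, and $V(x)\leq\E\sup_t(G^x_t)^+\to0$ as $x\to-\infty$ by dominated
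convergence. If $\mathcal S$ were empty, $\tau=\infty$ would be optimal and $V$
would vanish, which contradicts $V(x)\geq x-k$. Therefore
$\mathcal S=[b,\infty)$ with $b=x^*(L)\in[k,\infty)$.

Fix $x<b$. The optimal time from $x$ is $\tau_x=\inf\{t\colon\xi_t\geq b-x\}$.
The affine function $y\mapsto\E G^y_{\tau_x}$ lies below $V$ and touches it at
$x$. So, for almost every $x<b$,
\[
V'(x)=\E e^{-p\tau_x}=\P(\tau_x\leq T).
\]
This probability lies between $\P(R>b-x)$ and $\P(R\geq b-x)$. Integrating over
$(-\infty,b)$ gives $b-k=V(b)=\E R$.
\end{proof}

We will use the lemma in the following form: \emph{for every $b$, the
differences $x^*(L)-b$ and $\pi_L(b)-(b-k)$ have the same sign.} Next comes the
balance equation.

\begin{lem}\label{lem:balance}
Let $w$ be a bounded integrable Borel function that vanishes on $(-\infty,0)$,
and let $\varphi(r)=\int_{-\infty}^r(r-t)w(t)\,dt$. Then $\P(R+Y=0)=0$ and
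\begin{equation}\label{eq:balance}
\E\bigl[p\varphi(R)-(R-b)\varphi'(R)\bigr]=\E w(R+Y).
\end{equation}
\end{lem}

\begin{proof}
Given $J\neq0$, the variable $Y$ has a density. If $\P(J=0)>0$, then $\sigma>0$
and $\xi_t/\sqrt t$ converges in law to $N(0,\sigma^2)$ as $t\downarrow0$. In
that case $R>0$ a.s., by Blumenthal's zero-one law. This proves the first claim.

Suppose first that $w\geq0$ is smooth, with compact support in
$(\varepsilon,\infty)$ for some $\varepsilon>0$. Then $\varphi$ is
non-decreasing and Lipschitz, and it vanishes on $(-\infty,\varepsilon]$. Let
$\bar\xi_h=\sup_{t\leq h}\xi_t$. As $h\downarrow0$ we have
$\E\sup_{t\leq h}\xi_t^2=O(h)$. So \eqref{eq:renewal} with $\rho=h$ gives
\[
\E\varphi(R)=e^{-ph}\,\E\varphi\bigl(\max\{\bar\xi_h,\ \xi_h+e^hR'\}\bigr)
+O(h^{3/2}).
\]
Since $R'\geq0$,
\[
0\leq\varphi\bigl(\max\{\bar\xi_h,\ \xi_h+e^hR'\}\bigr)-\varphi(\xi_h+e^hR')
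\leq\varphi(\bar\xi_h)-\varphi(\xi_h).
\]
The right-hand side vanishes unless
$\rho_\varepsilon=\inf\{t\colon\xi_t>\varepsilon\}$ is at most $h$, an event of
probability $O(h)$. On this event
$\bar\xi_h-\xi_h\leq2\sup_{\rho_\varepsilon\leq t\leq h}
|\xi_t-\xi_{\rho_\varepsilon}|$. By the strong Markov property, the conditional
mean of this bound is $O(h^{1/2})$. Therefore
\begin{equation}\label{eq:step}
\E\varphi(R)=e^{-ph}\,\E\varphi(\xi_h+e^hR')+O(h^{3/2}).
\end{equation}
Reversing time in the integral $\xi_h$ shows that $\xi_h+e^hR'$ has the law of
$\hat X_h$, where
\[
d\hat X_t=(\hat X_{t-}-b)\,dt+dL_t,\qquad\hat X_0=R'.
\]
The generator of $\hat X$ gives $\cA\varphi(r)=(r-b)\varphi'(r)+\E w(r+Y)$, a
continuous function of at most linear growth. Since $\hat X_t\to R'$ in $L^1$ as
$t\downarrow0$, Dynkin's formula yields
$\E\varphi(\hat X_h)=\E\varphi(R)+h\,\E\cA\varphi(R)+o(h)$. Substituting in
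\eqref{eq:step}, we get $p\,\E\varphi(R)=\E\cA\varphi(R)$, which is
\eqref{eq:balance}.

For any $w$ as in the statement, Fubini's theorem writes the left-hand side of
\eqref{eq:balance} as $\int_0^\infty w(t)f(t)\,dt$, with the bounded function
\[
f(t)=\E\bigl[\bigl(p(R-t)-R+b\bigr)\ind{\{R>t\}}\bigr].
\]
The smooth case shows that the law of $R+Y$ has density $f$ on $(0,\infty)$. As
it has no atom at $0$, the general case follows.
\end{proof}

The next lemma takes care of the negative jumps.

\begin{lem}\label{lem:shift}
Let $w$ vanish on $(-\infty,0)$ and be positive and non-increasing on
$[0,\infty)$. Then $\E w(R+Y)\leq\E w(R+Y^+)$, with strict inequality if
$\P(J<0)>0$.
\end{lem}

\begin{proof}
For $y>0$, let $\rho=\inf\{t\colon\xi_t>y\}$. The events $\{R>y\}$ and
$\{\rho<T\}$ agree a.s., and their probability is less than $1$ because
$\rho>0$. On this event \eqref{eq:renewal} gives $R-y\geq R'\geq0$. Thus
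\[
\E\bigl[w(R-y)\ind{\{R>y\}}\bigr]\leq\P(\rho<T)\,\E w(R)<\E w(R).
\]
Now condition on $Y=-y$, and recall that $\P(R+Y=0)=0$.
\end{proof}

We can now compare an arbitrary noise with one that has only positive jumps.

\begin{lem}\label{lem:compare}
Let $\tilde L\in\cL$ have no negative jumps and a non-zero Gaussian part, and let
$\tilde Y\geq0$ be its shift variable. Define
\[
Z=\int_0^\infty e^{-u}d\tilde L_u,\qquad\Psi(x)=\E(x-Z)_+^p,\qquad
w(t)=\Psi''(b-t)\ind{\{t\geq0\}} .
\]
Then
\begin{equation}\label{eq:closed}
a\,\pi_{\tilde L}(b)=\frac{p\Psi(b)}{\Psi'(b)}-b
=-\frac{\E[Z(b-Z)_+^a]}{\E(b-Z)_+^a}.
\end{equation}
Moreover, for every $L\in\cL$, with associated variables $R$ and $Y$,
\begin{equation}\label{eq:compare}
a\Psi'(b)\bigl(\pi_{\tilde L}(b)-\pi_L(b)\bigr)=\E w(R+\tilde Y)-\E w(R+Y).
\end{equation}
\end{lem}

\begin{proof}
For $\theta>0$, let $\psi(\theta)=\log\E e^{-\theta\tilde L_1}$. By
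\eqref{eq:taylor}, $\psi(\theta)=\theta^2\,\E e^{-\theta\tilde Y}$, and so
\begin{equation}\label{eq:laplace}
\log\E e^{-\theta Z}=\int_0^\theta\frac{\psi(u)}{u}\,du\leq\frac{\theta^2}{2}.
\end{equation}
The variable $Z$ has an independent non-degenerate Gaussian summand. Together
with \eqref{eq:laplace}, this shows that $\Psi$ is $C^2$, and that $\Psi$,
$\Psi'$, $\Psi''$ are positive and $O(e^{\theta x})$ on $\R$ for every
$\theta>0$. The two-sided Laplace transform of $\Psi$ is
\[
\hat\Psi(\theta)=\int_\R e^{-\theta x}\Psi(x)\,dx
=\Gamma(p+1)\,\theta^{-p-1}\,\E e^{-\theta Z},
\]
and it satisfies $\theta\hat\Psi'+(p+1)\hat\Psi=\psi\hat\Psi$. The two sides of
this equation are the transforms of the two sides of
\begin{equation}\label{eq:Psi}
p\Psi(x)-x\Psi'(x)=\E\Psi''(x-\tilde Y).
\end{equation}
Both sides of \eqref{eq:Psi} are continuous, so it holds for all $x$.

Apply Lemma \ref{lem:balance} to $w$. For $r\geq0$ we have
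$\varphi(r)=\Psi(b-r)-\Psi(b)+r\Psi'(b)$. By \eqref{eq:Psi} at $x=b-r$,
\[
p\varphi(r)-(r-b)\varphi'(r)=\E w(r+\tilde Y)+(ar+b)\Psi'(b)-p\Psi(b).
\]
Therefore
\[
p\Psi(b)-\bigl(a\pi_L(b)+b\bigr)\Psi'(b)=\E w(R+\tilde Y)-\E w(R+Y).
\]
For $L=\tilde L$ the right-hand side is zero, which gives \eqref{eq:closed}.
Substituting back gives \eqref{eq:compare}.
\end{proof}

If $\tilde L$ is Brownian, then $\tilde Y=0$, $\Psi=M_{a+1}$, $\Psi'=pM_a$ and
$\Psi''=pa\,m$. Write $\pi_G$ for $\pi_{\tilde L}$ in this case, and take
$w(t)=m(b-t)\ind{\{t\geq0\}}$. The lemma and \eqref{eq:Psi} give
\begin{equation}\label{eq:gauss}
\pi_G(b)=\frac{m(b)}{M_a(b)},\qquad
M_a(b)\bigl(\pi_G(b)-\pi_L(b)\bigr)=\E w(R)-\E w(R+Y).
\end{equation}

\begin{proof}[Proof of Theorem \ref{teo:brownian}]
Take $b=b_G$, so that $\pi_G(b)=b-k$.

(i) Since $b\leq b_a$, the function $w$ in \eqref{eq:gauss} is positive and
strictly decreasing on $[0,\infty)$. By Lemma \ref{lem:shift},
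\[
\E w(R+Y)\leq\E w(R+Y^+)\leq\E w(R).
\]
The first inequality is strict if $L$ has negative jumps, and the second if it
has positive jumps. Hence $\pi_L(b)<b-k$, and $x^*(L)<b$.

(ii) Let $L=L^{(j)}$, so that $Y=jU$ and $\E Y=j/3$. All derivatives of $m$ are
bounded and integrable on $(-\infty,b]$. As $j\downarrow0$, \eqref{eq:gauss}
gives
\begin{equation}\label{eq:first}
M_a(b)\bigl(\pi_G(b)-\pi_L(b)\bigr)=\frac j3\,\E m'(b-R)+O(j^2).
\end{equation}
In particular $\pi_L(b)=\pi_G(b)+O(j)$.

To evaluate $\E m'(b-R)$, apply Lemma \ref{lem:balance} to
$m'''(b-t)\ind{\{t\geq0\}}$. Here $\varphi(r)=m'(b-r)-m'(b)+rm''(b)$ for
$r\geq0$. Differentiating \eqref{eq:ode} gives $pm'-xm''=m'''+3m'$, so
\[
p\varphi(r)-(r-b)\varphi'(r)=m'''(b-r)+3m'(b-r)+(ar+b)m''(b)-pm'(b).
\]
Since $\E m'''(b-R-Y)=\E m'''(b-R)+O(j)$, we obtain
\[
3\,\E m'(b-R)=pm'(b)-\bigl(a\pi_G(b)+b\bigr)m''(b)+O(j).
\]
We have $b>b_a>0$, so $m'(b)<0$ and $a\pi_G(b)+b>0$. If $m''(b)\geq0$, then
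\eqref{eq:first} is negative for small $j$, and $x^*(L)>b$ as claimed.

It remains to check that $m''(b)\geq0$. Put $\Delta=b-b_a$. Integrate
\eqref{eq:ode} over $[b_a,b]$, where $m$ decreases:
\[
-m'(b)=(1-a)\int_{b_a}^be^{(t^2-b^2)/2}m(t)\,dt
\geq(1-a)m(b)\int_0^\Delta e^{-bu+u^2/2}\,du .
\]
Since $b\Delta^3\geq6$,
\[
b\int_0^\Delta e^{-bu}\Bigl(1+\frac{u^2}{2}\Bigr)du
\geq1-e^{-b\Delta}+\frac{b\Delta^3}{6}\,e^{-b\Delta}\geq1 .
\]
Hence $m''(b)=-bm'(b)-(1-a)m(b)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:poisson}]
Put $b=x_P$, $c=1/\bigl(a(b-k)\bigr)$ and $\kappa=(1-a)/2=1-p/2$. The definition
of $x_P$ says that $b>k$ and $ap(b-k)^2+ak(b-k)=p/2$. Equivalently, $c>0$ and
\begin{equation}\label{eq:c}
bc=\tfrac p2\,c^2-1 .
\end{equation}
Condition \eqref{eq:high} says that $b>0$ and $\kappa b^2\geq3$. By
\eqref{eq:c}, $c>b/(1-\kappa)$. In view of Lemma \ref{lem:threshold}, we must
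show that $ac\,\pi_L(b)\leq1$, with equality exactly when $J=c$ a.s. Let
$S=R/c$.

\emph{Step 1: a first bound on $R$.} Apply Lemma \ref{lem:balance} to
$w=\ind{[0,b]}$. It gives $\E H(R)\leq1$, where
\[
H(r)=\begin{cases}br-\kappa r^2,&0\leq r\leq b,\\
abr+\kappa b^2,&r\geq b.\end{cases}
\]
This function is concave and increasing, and $H(0)=0$. With
$\Lambda=H(c)=abc+\kappa b^2\geq3$, it follows that
\begin{equation}\label{eq:apriori}
\E(S\wedge1)\leq1/\Lambda .
\end{equation}

\emph{Step 2: choice of a parameter.} We claim that some $\eta$ satisfies
\begin{equation}\label{eq:eta}
\frac1{\Lambda-1}<\eta<1,\qquad\kappa c^2\geq2+\eta(bc+6).
\end{equation}
It suffices to show that $(\kappa c^2-2)(\Lambda-1)>bc+6$. Put
$B=\kappa b^2\geq3$ and $q=c/b>1$. Then $bc=abc+2Bq$. Since $\kappa<1-1/q$ and
$\kappa<1/2$,
\[
abc=Bq\Bigl(\frac1\kappa-2\Bigr)\geq Bq\,\frac{(2-q)^+}{q-1}.
\]
Using also $Bq^2-3\geq3(q^2-1)$, $B-1\geq\frac23B$ and $6\leq2B$, we find
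\begin{align*}
(\kappa c^2-2)(\Lambda-1)-bc-6
&=(Bq^2-3)abc+(Bq^2-2)(B-1)-2Bq-6\\
&\geq B\bigl[6(2-q)^++\tfrac23(3q^2-2)-2q-2\bigr]\\
&\geq B\bigl[2(q-2)^2+\tfrac23\bigr]>0 .
\end{align*}

\emph{Step 3: the test function.} Let $W_0=\ind{[0,1]}$ and
$W_1(x)=6\bigl(x(1-x)\bigr)^+$. Take
\[
w(t)=(1-\eta)W_0(t/c)+\eta W_1(t/c).
\]
Then $\varphi(cx)=c^2F(x)$, where $F(x)=\frac12x^2-\frac\eta2x^2(1-x)^2$ on
$[0,1]$ and $F(x)=x-\frac12$ for $x\geq1$. By \eqref{eq:c},
\begin{align*}
\Sigma(x)&:=1-ac^2x+p\varphi(cx)-(cx-b)\varphi'(cx)\\
&\phantom{:}=c^2\bigl[pF(x)+(\tfrac p2-x)F'(x)-ax\bigr]+1-F'(x).
\end{align*}
Thus $\Sigma(x)=0$ for $x\geq1$. On $[0,1]$,
\[
\Sigma(x)=(1-x)\bigl[1+x\bigl(\kappa c^2-\eta Q(x)\bigr)\bigr],
\]
where $Q(x)=c^2\bigl[\tfrac p2x(1-x)+(\tfrac p2-x)(1-2x)\bigr]-(1-2x)$. The
quadratic $Q$ is convex, with $Q(0)=bc$ and $Q(1)=\kappa c^2+1\leq bc+2$. By
\eqref{eq:eta},
\begin{equation}\label{eq:Sigma}
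\Sigma(x)\geq(1-x)\bigl[1+(2+4\eta)x\bigr],\qquad0\leq x\leq1 .
\end{equation}
Put $D_i(x,z)=\E W_i(x+zU)$ and $D=(1-\eta)D_0+\eta D_1$. Lemma
\ref{lem:balance} becomes
\begin{equation}\label{eq:key}
1-ac\,\pi_L(b)=\E\bigl[\Sigma(S)-D(S,J/c)\bigr].
\end{equation}

\emph{Step 4: bounds on $D$.} Let $\omega(z)$ equal $1$ for $z\leq0$, $(1-z)^2$
for $0\leq z\leq1$, and $0$ for $z\geq1$. We claim that, for $0\leq x\leq1$ and
$z\in\R$,
\begin{align}
D_0(x,z)&\leq(1-x)(1+2x)+x\,\omega(z),\label{eq:D0}\\
D_1(x,z)&\leq(1-x)\bigl(1+6x-\omega(z)\bigr)+x\,\omega(z),\label{eq:D1}
\end{align}
and that $D_0(x,z)$ and $D_1(x,z)$ are at most $\omega(z)$ for $x>1$.

For $z\leq0$, the right-hand side of \eqref{eq:D0} is at least $1$, so
\eqref{eq:D0} holds. For $z>0$ we have $D_0(x,z)=1-v^2$, with
$v=\bigl(1-(1-x)/z\bigr)^+$. If $z\leq1$, the right-hand side of \eqref{eq:D0}
minus the left-hand side is
\[
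v^2+x\bigl[2(1-x)-2z+z^2\bigr]\geq v^2+x(z^2-2zv)\geq v^2-xv^2\geq0 .
\]
If $z>1$, then $D_0(x,z)\leq D_0(x,1)$. So \eqref{eq:D0} holds again, and it is
strict when $x<1$. For $x>1$, $D_0(x,z)$ vanishes if $z\geq0$, and is at most
$1$ otherwise.

Let $F_1(t)=\int_{-\infty}^t(t-u)W_1(u)\,du$. It equals
$\frac12t^2\bigl(1-(1-t)^2\bigr)$ on $[0,1]$, and $F_1(t)\leq\frac12(t^+)^2$
everywhere. By \eqref{eq:taylor}, $D_1(0,z)=2F_1(z)/z^2$ for $z>0$, while
$D_1(0,z)=0$ for $z\leq0$. Hence $D_1(0,z)\leq1-\omega(z)$.

Now let $x\geq1$. Then $D_1(x,z)=0$ for $z\geq0$. For $z<0$, the symmetry of
$W_1$ about $1/2$ and \eqref{eq:taylor} give
$D_1(x,z)=2F_1(1-x+|z|)/z^2\leq1$. Hence $D_1(x,z)\leq\omega(z)$.

Finally, $W_1(x)+6x^2=6\max\{x,x^2\}$ is convex, so $D_1(x,z)+6x^2$ is convex in
$x$. Interpolating between $x=0$ and $x=1$ gives \eqref{eq:D1}.

\emph{Step 5: the inequality.} By \eqref{eq:Sigma} and Step 4, for all $x\geq0$
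and $z\in\R$,
\[
\Sigma(x)-D(x,z)\geq\omega(z)\bigl[\eta-(1+\eta)(x\wedge1)\bigr],
\]
with strict inequality if $x<1<z$. Since $S$ and $J$ are independent,
\eqref{eq:key} and \eqref{eq:apriori} give
\[
1-ac\,\pi_L(b)\geq\Bigl(\eta-\frac{1+\eta}{\Lambda}\Bigr)\,\E\,\omega(J/c)\geq0 .
\]
The factor in parentheses is positive by \eqref{eq:eta}, so the second inequality
is strict if $\P(J<c)>0$. The first is strict if $\P(J>c)>0$, because
$\P(S<1)>0$ by \eqref{eq:apriori}. Thus equality forces $J=c$ a.s., that is,
$L=L^{(c)}$ in law.

\emph{Step 6: the equality.} Let $L=L^{(c)}$, so that $L_t=cN_t-2t/c$. The
process $\xi$ decreases until the first jump time $T_1$. By \eqref{eq:c},
$c-b-2/c=(\kappa c^2-1)/c>0$, and so
\[
\xi_{T_1}=c+(c-b-2/c)(e^{T_1}-1)\geq c .
\]
Therefore $S\in\{0\}\cup[1,\infty)$. We have $\Sigma(0)=D(0,1)=1$, and
$\Sigma(x)=D(x,1)=0$ for $x\geq1$. So \eqref{eq:key} gives $ac\,\pi_L(b)=1$.
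\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:positive}]
We first remove the need for a Gaussian part. Given $L\in\cL$ and
$0<\varepsilon<1$, write $L=L'+L''$, where $L'$ and $L''$ are independent L\'evy
processes whose exponents are $1-\varepsilon$ and $\varepsilon$ times that of
$L$. Let $L^\varepsilon\in\cL$ be the sum of $L'$ and an independent Brownian
motion of variance $2\varepsilon$ per unit time. The L\'evy process
$L-L^\varepsilon$ is centred, with variance $4\varepsilon$ at time $1$. By Doob's
inequality, $\pi_{L^\varepsilon}(b)\to\pi_L(b)$ as $\varepsilon\downarrow0$.

(i) The stationary variables $Z^\varepsilon$ of $\tilde L^\varepsilon$ converge
to $Z$ in $L^2$, and $\E e^{-Z^\varepsilon}\leq e^{1/2}$ by \eqref{eq:laplace}.
By uniform integrability we can pass to the limit in \eqref{eq:closed}:
\[
a\,\pi_{\tilde L}(b)=-\frac{\E[Z(b-Z)_+^a]}{\E(b-Z)_+^a},\qquad b>\ell .
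\]
So on $(\ell,\infty)$ the equation $b-\pi_{\tilde L}(b)=k$ is \eqref{eq:root}.
If $\ell$ is finite, letting $b\downarrow\ell$ gives
$\pi_{\tilde L}(\ell)=-\ell/a$. Then \eqref{eq:lip} gives
$\pi_{\tilde L}(b)=-b/a$ for all $b\leq\ell$. On this half-line the equation
reads $b=ak/p=x_0$. The claim follows from Lemma \ref{lem:threshold}.

(ii) The hypothesis says that the variable $\tilde J$ associated with $\tilde L$
is stochastically smaller than $J^+$. This property passes to the pair
$\tilde L^\varepsilon$, $L^\varepsilon$. Since we only need
$\pi_L\leq\pi_{\tilde L}$, we may therefore assume that $\tilde L$ has a Gaussian
part. As $p\geq2$, the function $\Psi''$ of Lemma \ref{lem:compare} is positive
and non-decreasing. By Lemma \ref{lem:shift},
\[
\E w(R+Y)\leq\E w(R+J^+U)\leq\E w(R+\tilde Y).
\]
Now \eqref{eq:compare} gives $\pi_L\leq\pi_{\tilde L}$.
\end{proof}

\section{Application: two mean-reverting models}\label{sec:app}

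We return to the original units. The decimal values in this section are numerical
evaluations, and no proof depends on them.

\begin{example}[exponential jumps, $\alpha=\gamma=1$, $K=0$]
In the example of \citet{cm}, $L$ is a standard Brownian motion plus a compound
Poisson process of rate $1$ with exponential jumps of mean $1$. So $\mu=1$ and
$s^2=3/2$, and $Z$ is the sum of a $N(0,1/2)$ variable and an independent
exponential variable of mean $1$. Equation \eqref{eq:root} is
$\E[(x-Z)_+(x+Z-1)]=0$, that is,
\[
\Bigl(x^2-x-\frac32\Bigr)\Phi(\sqrt2\,x)+\frac{x+1}{\sqrt2}\,\phi(\sqrt2\,x)
+(2x+1)\,e^{1/4-x}\,\Phi\Bigl(\sqrt2\,x-\frac1{\sqrt2}\Bigr)=0 .
\]
Its root is $x^*\simeq1.1442$, in agreement with their Fourier inversion. The two
computations are related: up to a constant, the Laplace transform of $\Psi''$ is
the solution of the homogeneous part of their differential equation, taken on the
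imaginary axis.

The Gaussian model with the same mean and covariance has $x_G\simeq1.346$. So, at
equal mean and covariance, the jumps lower the threshold. By Theorem
\ref{teo:brownian}, no L\'evy noise with these two moments has a threshold above
$x_G$.
\end{example}

\begin{example}[$K=\mu=0$, $\operatorname{Var}L_1=1$]
Here $s^2=1/(2\gamma)$. Theorem \ref{teo:brownian}(i) applies when $x_G\leq s$,
which numerically covers $\alpha/\gamma\geq0.62$. In that range the Gaussian
threshold of \citet{taylor} is the largest one. Condition \eqref{eq:high} reads
$\gamma\geq13\alpha$, and then
\[
\max_{L\in\cL}x^*(L)=\frac1{2\sqrt\alpha}.
\]
The maximum is attained only by $L_t=(N_t-\alpha t)/\sqrt\alpha$, where the
intensity of $N$ equals the discount $\alpha$.

This maximum does not depend on $\gamma$, whereas $x_G\to0$ as $\gamma\to\infty$.
Indeed, for $a\leq1$ and $b>0$ we have $M_a(b)\geq b^a/2$ and
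$m(b)\leq\phi(b/2)(b/2)^a/a+(b/2)^{a-1}$. By \eqref{eq:bG},
$b_G\leq2\phi(b_G/2)/a+4/b_G$, so $b_G=O\bigl(\sqrt{\log(1/a)}\bigr)$ as
$a\downarrow0$. Under fast mean reversion, a Gaussian fit can thus underestimate
the threshold by an arbitrarily large factor.
\end{example}

\begin{remarks}\label{rem}
We use the normalization of Section \ref{sec:proofs}.

(i) The value functions are not ordered like the thresholds. Suppose that $L$ has
positive jumps. Counting the jumps above a fixed size gives
$V(0)\geq e^{-a}\E_0(X_1-k)^+\geq e^{-Ck\log k}$ for some $C$ and all large $k$.
The Gaussian value at $0$ is $O(e^{-k^2/C'})$ for some $C'$. So, for
$\alpha\geq\gamma$ and large strikes, the model with jumps has a lower threshold
and a higher value at the mean.

(ii) For $\alpha<\gamma$ we have not determined $\sup_{\cL}x^*$ at the strikes
lying between those of Theorems \ref{teo:brownian}(i) and \ref{teo:poisson}. It
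is not always $\max\{x_G,x_P\}$, and the constant $6$ in \eqref{eq:high} cannot
be replaced by any $C\in(0,2)$.

To see this, note that \eqref{eq:ode} gives $m'(0)\geq(1-a)m(0)b_a^3/6$. So
$b_a=O((1-a)^{-1/3})$ as $a\uparrow1$. For $a$ close to $1$, choose the strike so
that $x_P=b:=\sqrt{C/(1-a)}$. Then $b\geq b_a+2$, and hence $b\,\pi_G(b)>1$. The
number $u=a\pi_G(b)$ therefore satisfies
\[
u(u+b)>a+a^2/b^2>p/2,
\]
while $u=a(b-k)$ satisfies $u(u+b)=p/2$ by \eqref{eq:c}. Thus $\pi_G(b)>b-k$,
which means that $x_G>x_P$. Theorem \ref{teo:brownian}(ii) then gives
$\sup_{\cL}x^*>x_G$.
\end{remarks}

\end{document}
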